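# $L_2$-BOOSTING ON WELL CONDITIONED DESIGNS: THE EXACT WORST CASE RATE

Claude

*Autonomous unpublished manuscript*

Componentwise $L_2$-boosting, also known as matching pursuit, is a standard greedy alternative to the Lasso. Its rate of convergence under the sparse eigenvalue condition has remained open. We determine the worst case exponent for the algorithm with full steps, and find that sparsity and bounded conditioning do not improve on the exponent for arbitrary dictionaries. Without noise, that exponent is $\alpha_*=0.182\ldots$. For every $\alpha>\alpha_*$, we construct a Riesz basis and a target with four nonzero coefficients whose residual after $t$ steps has norm at least $ct^{-\alpha}$. With Gaussian noise, the exact exponent of the prediction error is $\nu_*=2\alpha_*/(1+2\alpha_*)=0.267\ldots$. A deterministic stopping time attains error $n^{-\nu_*+o(1)}$ under every fixed bound on the sparse eigenvalues. Conversely, for every $\nu>\nu_*$ there are designs with bounded sparse eigenvalues on which every iterate has error at least $n^{-\nu}$, while the Lasso has error $O_P(\log n/n)$.

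**1. Introduction.** Regression problems with many more predictors than observations are usually handled either by penalization or by greedy fitting. We consider the linear model $y=X\theta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is a fixed design, $\theta^*$ has at most $s$ nonzero entries, and $\varepsilon\sim N(0,I_n)$. We give $\mathbb R^n$ the inner product $\langle u,v\rangle=u^\top v/n$ and assume that the columns $X_j$ have unit norm. When the sparse eigenvalues of the design are bounded away from zero and infinity, the Lasso has prediction error $\|X(\widehat\theta-\theta^*)\|^2=O_P(s\log p/n)$ (Bickel et al., 2009).

The basic greedy method is $L_2$-boosting (Friedman, 2001; Bühlmann and Yu, 2003). It starts from $\theta^{(0)}=0$ and changes one coordinate in each step:

$$(1.1)\qquad j_t\in\operatorname*{argmax}_j|\langle y-X\theta^{(t)},X_j\rangle|,\qquad \theta^{(t+1)}_{j_t}=\theta^{(t)}_{j_t}+\langle y-X\theta^{(t)},X_{j_t}\rangle .$$

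Its only regularization is early stopping. The noiseless version is matching pursuit (Mallat and Zhang, 1993). Given a dictionary $\mathcal D$ of unit vectors, called atoms, and a target $r_0=f$, it takes

$$(1.2)\qquad d_t\in\operatorname*{argmax}_{d\in\mathcal D}|\langle r_t,d\rangle|,\qquad r_{t+1}=r_t-\langle r_t,d_t\rangle d_t .$$

For unrestricted dictionaries the rate of (1.2) is known. Let $\gamma_*$ be the root in $(1,3/2)$ of

$$(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma,$$

and define

$$\alpha_*=\frac{\gamma_*}{2(2+\gamma_*)}=0.182\ldots,\qquad \nu_*=\frac{2\alpha_*}{1+2\alpha_*}=0.267\ldots .$$

Let $A_1(\mathcal D)$ be the closed convex hull of $\pm\mathcal D$. We use the following two results without proof.

**Proposition 1.1.** (I) (Sil'nichenko, 2004) For every $\alpha<\alpha_*$ there is a constant $C_\alpha$ such that $\|r_t\|\le C_\alpha t^{-\alpha}$ for every $\mathcal D$, every $f\in A_1(\mathcal D)$, every realization of (1.2) and all $t\ge1$.

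(II) (Klusowski and Siegel, 2025) For every $\alpha>\alpha_*$ there are a dictionary $\mathcal D$, a target $f\in A_1(\mathcal D)$, a realization of (1.2) and $c>0$ such that $\|r_t\|\ge ct^{-\alpha}$ for all $t\ge1$.

The known slow examples exploit redundancy of the dictionary, which eigenvalue conditions exclude. One may therefore hope for a much better exponent on well conditioned designs. Luo et al. (2016) identify the high dimensional rate of $L_2$-boosting as an unsolved problem, and prove an upper bound for (1.1) under the sparse eigenvalue condition. Their exponent of $1/n$ is $0.54$ for nearly orthogonal designs and tends to zero with the smallest sparse eigenvalue. This leaves open which exponent the sparse eigenvalue condition itself guarantees.

We show that the answer is $\nu_*$. In particular, boosting on a well conditioned design with a 4-sparse signal can be polynomially slower than the rate $\sqrt{\log p/n}$, which the Lasso attains on every design when $\|\theta^*\|_1$ is bounded.

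The main difficulty is that good conditioning forces the algorithm to return and remove its wrong coefficients. These corrective steps are hard to predict, and they can destroy a slow trajectory. We place copies of a finite slow trajectory in layers of geometrically growing size, and insert atoms that intercept the corrective steps before they reach the active layer. A potential function then bounds the number of corrective steps, whatever their order.

Section 2 gives the construction, and Section 3 states the computational and statistical results. Section 4 compares them with earlier work. The theorems are proved in Section 5 and the lemmas in the appendices.

**Notations:** The symbol $\|\cdot\|$ denotes the Hilbert space norm, while $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_2$ have their usual meaning on coefficient vectors. A family $(d_j)$ has Riesz bounds $0<m\le M<\infty$ if $m\|v\|_2^2\le\|\sum_jv_jd_j\|^2\le M\|v\|_2^2$ for all finitely supported $v$. It is a Riesz basis if its span is also dense.

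**2. A Layered Riesz Basis.** We first describe a single cell, then the links between layers of cells, and finally the atoms that protect the links.

2.1. *Cells: Finite Slow Runs.* A *run* is a finite or infinite sequence $x$ of nonzero vectors $x_0,x_1,\dots$ with the following property. Writing $\lambda_t=\|x_t-x_{t+1}\|>0$ and $d_t=(x_t-x_{t+1})/\lambda_t$, we have

$$\langle x_{t+1},d_t\rangle=0\quad\text{and}\quad|\langle x_t,d_m\rangle|\le\lambda_t\quad\text{for all steps }m,t .$$

The steps of a finite run $x_0,\dots,x_T$ are $0,\dots,T-1$. Thus a run is a realization of (1.2) for the dictionary $\{d_m\}$. It is *strict* if the inequality is strict whenever $m\ne t$. We use four scale invariant quantities:

$$\operatorname{in}(x)=\frac{\lambda_0}{\|x_0\|},\qquad \operatorname{out}(x)=\max_m\frac{|\langle x_T,d_m\rangle|}{\|x_T\|},$$

$$\operatorname{wid}(x)=\sup_t\frac{\|x_t\|}{\lambda_t},\qquad \operatorname{mem}(x)=\sup_t\frac{|\langle x_0,x_t\rangle|}{\|x_0\|\lambda_t}.$$

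**Lemma 2.1.** Let $\alpha>\alpha_*$ and $\delta\in(0,1)$. For all large enough $Q$ there is a strict run of linearly independent vectors $x_0,\dots,x_T$, with $T\ge3$, such that:

(a) $\|x_0\|=1$, $\lambda_0\in[0.86,0.87]$, $\lambda_1\in[0.43,0.44]$, and both $\langle x_0,x_1\rangle$ and $\|x_2\|$ lie in $[0.24,0.25]$;

(b) $\langle x_0,x_t\rangle=0$ for all $t\ge2$;

(c) $\operatorname{wid}(x)\le Q$, $\operatorname{out}(x)\le\delta/Q$ and $\|x_T\|\ge Q^{-2\alpha}$.

We call such a run a *cell*. By (b), after two steps a cell has no correlation with the direction that started it.

2.2. *Links: Passing the Residual to the Next Layer.* Fix $\alpha\in(\alpha_*,1/5]$. Take a cell with $\delta=1/400$, an exponent strictly between $\alpha_*$ and $\alpha$, and a large integer $Q$. Define

$$\eta=\frac1{20},\qquad B=2Q^2,\qquad b=\frac{\sqrt{1-\eta^2}}{2Q},\qquad \rho=\eta b\|x_T\|,\qquad N_i=4B^i .$$

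Since $B\rho^2=\eta^2(1-\eta^2)\|x_T\|^2/2$, we can choose $Q$ so that $B^{-2\alpha}\le B\rho^2<1$. Define $\beta$ by $\rho^\beta=B\rho^2$. Then

$$(2.1)\qquad 0<\beta\le\frac{4\alpha}{1+2\alpha}<\frac35,\qquad N_i\rho^{2i}=4\rho^{\beta i}.$$

Let $H=\operatorname{span}(x_0,\dots,x_T)\oplus\mathbb R\omega$, where $\omega$ is a new unit vector, and let $o=x_T/\|x_T\|+\omega$. The vectors $x_0,\dots,x_T,o$ form a basis of $H$, so there is $z\in H$ with

$$(2.2)\qquad \langle z,x_0\rangle=\langle z,o\rangle=0,\qquad \langle z,x_t\rangle=1\quad(1\le t\le T).$$

Note that $z\perp d_m$ for $m\ge1$, and that $o\perp x_0$.

Layer $i\ge0$ consists of $N_i$ copies of $H$, and all copies in all layers are mutually orthogonal. For $v\in H$, let $v^{i,k}$ be its $k$-th copy in layer $i$, and let $\bar v^i=N_i^{-1}\sum_kv^{i,k}$. Set $u_i=b\,\bar o^{\,i-1}$ for $i\ge1$, so that

$$(2.3)\qquad \|u_i\|^2=(1-\eta^2)/N_i .$$

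Let $u_0$ be a vector that satisfies (2.3) and is orthogonal to all layers. Layer $i$ has the *cell atoms* $d_m^{i,k}$ and the *links*

$$\ell^{i,k}=u_i-x_0^{i,k}+(1-\eta)\bar x_0^i,\qquad 1\le k\le N_i .$$

By (2.3), the links of a layer are orthonormal.

2.3. *Anchors and Guards: Protecting the Links.* Let $0<\tau\le1/2$, $0<\zeta\le\eta/\|z\|$ and an integer $S\ge1$ be parameters. Layer $i$ also has the *anchors*

$$a^{i,k}=(1-\tau)u_i+\sigma_i(\omega^{i,k}-\bar\omega^i),\qquad 1\le k\le N_i,$$

and, for each choice of sign, $SN_i$ *guards*

$$g=(1-\tau)u_i\pm\zeta\bar z^i+e_g .$$

The vectors $e_g$ are orthogonal to each other, to $u_0$ and to all layers. We choose $\sigma_i\in[1,2]$ and $\|e_g\|^2\in[3/4,1]$ so that all atoms have unit norm.

Let $\mathcal D$ consist of all four kinds of atoms. Cell atoms, links and anchors are the *core atoms*. The target is

$$f=\frac{u_0}{\eta\|u_0\|^2}.$$

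It is a multiple of the sum of the four anchors of layer 0.

**Lemma 2.2.** The dictionary $\mathcal D$ is a Riesz basis. The Riesz bounds of the core atoms depend only on the cell. The span of the core atoms of layers $0,\dots,i+1$ contains $u_0$ and all copies of $H$ in layers $0,\dots,i$.

The factor $1-\tau$ lets the links beat the guards when the residual first reaches a layer. Afterwards, the term $\pm\zeta\bar z^i$ gives the guards the advantage. This keeps the links from being selected again while their cells are running.

**3. Computational and Statistical Theory.**

3.1. *Computational Theory.* To cover noisy observations, we analyze a perturbed form of (1.2). Given $\xi:\mathcal D\to\mathbb R$ and $r_0=f$, it takes

$$(3.1)\qquad c_t(d)=\langle r_t,d\rangle+\xi(d),\qquad d^{(t)}\in\operatorname*{argmax}_{d\in\mathcal D}|c_t(d)|,\qquad r_{t+1}=r_t-c_t(d^{(t)})d^{(t)} .$$

We call $\max_d|c_t(d)|$ the *level* at time $t$, and write $\bar\xi=\sup_d|\xi(d)|$.

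**Theorem 3.1.** [Propagation] There are $S,\zeta,\tau$ and $\xi_0>0$ with the following property. Let $K\ge0$, and suppose that $\xi$ vanishes on the atoms of layers above $K$ and satisfies $\bar\xi\le\xi_0\rho^K$. Then every realization of (3.1) has times $t_0<\dots<t_K$ such that:

(I) before time $t_K$, every maximizer belongs to one of the layers $0,\dots,K$;

(II) $t_i\ge N_i$, and the level at time $t_i-1$ is at most $\rho^i$;

(III) $\|r_t\|^2\ge\rho^{\beta i}/10$ for all $t\le t_i$.

The noiseless case gives our first main result.

**Theorem 3.2.** [Riesz Bases] For every $\alpha>\alpha_*$ there are a Riesz basis of unit vectors, a linear combination $f$ of four of them, and $c>0$ such that every realization of (1.2) satisfies

$$\|r_t\|\ge ct^{-\alpha}\qquad\text{for all }t\ge1 .$$

By Proposition 1.1(I), this fails for every $\alpha<\alpha_*$. Hence 4-sparse targets in Riesz bases have the same worst case exponent as $A_1$ targets in arbitrary dictionaries.

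3.2. *Statistical Theory.* Let $\mathcal C_n(s,\kappa)$ be the class of pairs $(X,\theta^*)$ such that $X$ has at most $n^\kappa$ columns, all of unit norm, $\|\theta^*\|_0\le s$, $\|X\theta^*\|\le1$, and

$$(3.2)\qquad \kappa^{-1}\|v\|_2^2\le\|Xv\|^2\le\kappa\|v\|_2^2\qquad\text{whenever }\|v\|_0\le m_n:=\lfloor n/\log^2n\rfloor .$$

For fixed $s$ and $\kappa$, the Lasso has prediction error $O_P(\log n/n)$ on this class.

**Theorem 3.3** (Lower Bound)**.** For every $\nu>\nu_*$ there are a constant $\kappa$ and, for all large $n$, a pair in $\mathcal C_n(4,\kappa)$ such that, with probability tending to one,

$$\inf_{t\ge0}\|X(\theta^{(t)}-\theta^*)\|^2\ge n^{-\nu}.$$

Theorem 3.3 covers every stopping rule, including one that knows $\theta^*$. The next theorem shows that its exponent is exact.

**Theorem 3.4** (Upper Bound)**.** Fix $s$, $\kappa\ge1$ and $\nu<\nu_*$, and let $T_n=\lfloor n^{1-\nu_*}\rfloor$. Uniformly over $\mathcal C_n(s,\kappa)$, with probability tending to one,

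$$\|X(\theta^{(T_n)}-\theta^*)\|^2\le n^{-\nu}.$$

**Remark 3.5.** The constant $\kappa$ in Theorem 3.3 is independent of $n$, but it depends on $\nu$ and is large. The two theorems identify $\nu_*$ as the infimum over $\kappa$ of the worst case exponent on $\mathcal C_n(s,\kappa)$, for each $s\ge4$. They do not give the exponent for a prescribed $\kappa$.

**4. Discussions and Future Work.** For general dictionaries, DeVore and Temlyakov (1996) prove the upper bound $t^{-1/6}$ and give a 2-sparse target in a redundant dictionary with rate $t^{-1/2}$. The gap was narrowed by Konyagin and Temlyakov (1999), Livshitz and Temlyakov (2003), Sil'nichenko (2004) and Livshits (2009), and closed by Klusowski and Siegel (2025). The number $\alpha_*$ and the slow run inside our cell come from this literature. What we add is the transfer of that run to a Riesz basis, in a form that is stable under noise.

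Stronger assumptions do help. Gribonval and Vandergheynst (2006) prove exponential convergence for sparse targets under a cumulative coherence condition. Refitting also helps: orthogonal matching pursuit recovers sparse signals under sparse eigenvalue conditions (Zhang, 2011), and Stankewitz (2022) studies its early stopping. Theorem 3.2 shows how much can be lost when both incoherence and refitting are absent.

On the statistical side, Bühlmann (2006) proves that $L_2$-boosting is consistent in high dimensions. The closest work is Luo et al. (2016), which gives upper bounds only. Their exponent exceeds $\nu_*$ when the smallest sparse eigenvalue is large, and Theorem 3.4 improves it when that eigenvalue is small. The lower bounds of Zhang et al. (2014) for sparse polynomial time estimators, and of Pathak and Ma (2024) for the Lasso, rely on ill conditioned designs.

One counting device in our proof is known from pathwise methods. At each of a geometric sequence of thresholds, the number of selected variables is bounded by an objective gap divided by the descent per selection (Zhao et al., 2018, Appendix G). We use it in (5.3). Here no penalty controls the gap, and Lemma 5.2 supplies that control.

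Two questions remain. The first is the exponent for each fixed $\kappa$. The second is boosting with shrinkage, which our construction does not cover because it uses the exact cancellation produced by a full step.

**5. Proof of Main Results.**

5.1. *Proof of Theorem 3.1.* The constants $C,C_0,C_1,C_2,\Delta$ below depend only on the cell. We choose $S$ and $\zeta$ first, then $\tau$, and $\xi_0$ last.

[Schedule] We divide time into epochs $i=-1,0,\dots,K-1$. Epoch $i$ starts at time $t_i$, where $t_{-1}=0$. A copy of $H$ is at *position* $m$ if its atoms $d_0,\dots,d_{m-1}$ have been selected as scheduled below. Epoch $i$ has four consecutive phases, each with its own *due* atoms:

- Phase A: the atom $d_m^{i,k}$ of each copy of layer $i$ at a position $m<T$.
- Phase B: the links of layer $i+1$ not yet selected.
- Phase C: the atoms $d_0^{i+1,k}$ not yet selected.
- Phase D: the atoms $d_1^{i+1,k}$ not yet selected.

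A phase ends when it has no due atom left. Epoch $-1$ has no Phase A. Thus for $i\ge0$, all copies of layer $i$ are at position 2 at time $t_i$.

The *free* atoms of epoch $i\ge0$ are the atoms of layers below $i$, together with the anchors and guards of layer $i$. Epoch $-1$ has none.

We prove by induction on time that every maximizer is due or free. Suppose this has held so far, that we are in epoch $i$, and that the residual is $r$. Write $r=r^{\rm due}+r^{\rm free}$, where $r^{\rm free}$ is the sum of the updates made in free steps.

The vector $r^{\rm free}$ has no component in layers above $i$. Its component in layer $i$ lies in the span of $\bar z^i$ and the vectors $\omega^{i,k}-\bar\omega^i$. By (2.2),

$$(5.1)\qquad r^{\rm free}\perp x_0^{i,k},\qquad r^{\rm free}\perp d_m^{i,k}\ \ (m\ge1),\qquad r^{\rm free}\perp\text{all atoms of layers above }i .$$

In particular, free steps do not affect the size of a due step. Let $r^{\rm id}$ be the ideal residual, obtained from $f$ by making only the due steps, in the same order, with $\xi=0$.

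**Lemma 5.1.** (I) If $i\ge0$, the component of $r^{\rm id}$ in a copy of layer $i$ at position $m$ is $\rho^ix_m$ plus a multiple of $o$. This multiple is zero in Phase A.

(II) In every copy of a layer $j\ge i$, the component of $r^{\rm due}-r^{\rm id}$ has norm at most $C\bar\xi$.

(III) Let $L$ be the maximum of $|\langle r^{\rm id},d\rangle|$ over due atoms. Then $L\ge\Delta\rho^i$. Every atom $d$ that is not due, not free and not a link of layer $i$ satisfies $|\langle r^{\rm id},d\rangle|\le L-\tau\Delta\rho^i$. If such a $d$ is a cell atom, the bound improves to $L-\Delta\rho^i$.

For every atom considered in (III), the norms of its components in the copies sum to at most 5. So (II) gives $|\langle r^{\rm due}-r^{\rm id},d\rangle|\le C\bar\xi$.

For small $\xi_0$, every step of an epoch $j\le i$ therefore has level at least $\Delta\rho^j/2\ge200\bar\xi$. Also, for $0\le j\le i$, the level at time $t_j-1$ is at most $0.44\rho^j+C\bar\xi\le\rho^j$. A step on $d$ with coefficient $c$ lowers the squared residual norm by

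$$(5.2)\qquad c^2-2c\,\xi(d)\ge0.99c^2 .$$

**Lemma 5.2.** If $\zeta$ and $\xi_0$ are small enough and $i\ge0$, then $\|r_{t_i}\|^2\le C_1N_i\rho^{2i}$.

Both lemmas are proved in Appendix B. It is essential that $C_1$ does not depend on $S$.

[Number of Steps] Let $i\ge0$. By (5.2), Lemma 5.2 and the lower bound on the level, the steps made so far in epoch $i$ satisfy

$$(5.3)\qquad \#\{\text{steps}\}\le C_2N_i,\qquad \sum|c|\le C_2N_i\rho^i .$$

Take $S>C_2$. No guard of layer $i$ was selected before $t_i$, so layer $i$ still has unused guards of both signs. The second bound in (5.3) gives

$$(5.4)\qquad |\langle r^{\rm free},d_0^{i,k}\rangle|+|\langle r^{\rm free},\bar z^i\rangle|\le C\zeta\rho^i\le\tfrac14\min(\Delta,1)\rho^i,$$

where the last inequality holds for small $\zeta$. We then choose $\tau$ so that $\tau\sqrt{C_1}\le\zeta/4$.

[Unscheduled Atoms] By Lemma 5.1, (5.1) and (5.4), if $\xi_0$ is small, some due atom strictly beats every atom that is not due, not free and not a link of layer $i$. For $i=-1$ this completes the induction step.

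[Frozen Links] Let $i\ge0$ and $h=\langle r,u_i\rangle$. By (2.3), (5.2) and Lemma 5.2, $|h|\le\sqrt{C_1}\rho^i$.

All copies of layer $i$ are at positions $m\ge2$, and $x_0$ is orthogonal to $x_m$ and $o$. Hence (5.1) and Lemma 5.1 give $|\langle r,x_0^{i,k}\rangle|\le C\bar\xi$ for all $k$. Every link of layer $i$ thus has

$$|c_t(\ell^{i,k})|\le|h|+C\bar\xi .$$

On the other hand, (2.2), Lemma 5.1 and (5.4) give $\langle r,\bar z^i\rangle\ge\rho^i/2$. An unused guard has $\langle r,e_g\rangle=0$. Choosing one whose sign agrees with that of $h$, we obtain

$$|c_t(g)|\ge(1-\tau)|h|+\zeta\rho^i/2-\bar\xi\ge|h|+\zeta\rho^i/4-\bar\xi .$$

For small $\xi_0$, this guard strictly beats every link of layer $i$. This completes the induction.

[Conclusion] Every epoch ends, by (5.2) and the lower bound on the level. Statement (I) follows from the schedule. The $N_i$ links of layer $i$ are selected before $t_i$, and the level at time $t_i-1$ was bounded above, which gives (II).

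At time $t_i$, each copy of layer $i$ carries a vector within $C\bar\xi$ of $\rho^ix_2$. So $\|r_{t_i}\|^2\ge N_i\rho^{2i}/25$, and (III) follows from (2.1) and (5.2). $\square$

5.2. *Proof of Theorem 3.2.* We may assume $\alpha\le1/5$. Apply Lemma 2.2, and Theorem 3.1 with $\xi=0$ and arbitrary $K$. Given $t\ge1$, let $i\ge0$ be the least integer with $B^i\ge t$. Then $t\le N_i\le t_i$, so

$$\|r_t\|^2\ge(B\rho^2)^i/10\ge B^{-2\alpha i}/10\ge(Bt)^{-2\alpha}/10 .\qquad\square$$

5.3. *Proof of Theorem 3.3.* Choose $\alpha\in(\alpha_*,1/5]$ with $2\alpha/(1+2\alpha)\le\nu$. Let $K$ be the largest integer such that $\xi_0\rho^K\ge2\|f\|\sqrt{\log n/n}$. Set $\Lambda_*=\rho^K/\|f\|$, which is of order $\sqrt{\log n/n}$.

[Design] The first block of columns is an isometric copy of the atoms of layers $0,\dots,K$. There are $O(N_K)=O(n^{1-\beta/2})=o(n)$ of them. We take the 4-sparse $\theta^*$ with $X\theta^*=f/\|f\|$.

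The second block has $p_0=n^A$ columns, where $A\ge6$ is a large integer. They are independent uniform unit vectors in a subspace $W$ of dimension $\lfloor n/2\rfloor$ that is orthogonal to the first block. Let $\varepsilon_W$ be the projection of $\varepsilon$ onto $W$. With probability tending to one:

(i) $|\langle\varepsilon,X_j\rangle|\le2\sqrt{\log n/n}$ in the first block;

(ii) $|\langle\varepsilon,X_j\rangle|\le\xi_1:=2\sqrt{A\log n/n}$ in the second block, and $1/2\le\|\varepsilon_W\|\le1$;

(iii) the second block satisfies (3.2) with $\kappa=2$;

(iv) at least $m_n$ columns of the second block have $|\langle\varepsilon,X_j\rangle|\ge2\Lambda_*$.

Statements (i) and (ii) are Gaussian tail bounds. Statement (iii) follows by normalizing the columns of a Gaussian matrix, whose restricted isometry constant of order $m_n$ tends to zero because $m_n\log p_0=o(n)$ (Baraniuk et al., 2008).

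For (iv), condition on $\varepsilon$. The correlations are independent and distributed as $\|\varepsilon_W\|G_1/\|G\|_2$, where $G$ is standard Gaussian in dimension $\lfloor n/2\rfloor$. For large $n$, the event that $|G_1|\ge\sqrt{\log p_0}$ and $\|G\|_2^2\le n$ has probability at least $p_0^{-2/3}$. On this event the correlation has magnitude at least $\frac12\sqrt{A\log n/n}$, which exceeds $2\Lambda_*$ for large $A$. The expected number of such columns is at least $n^2$, so (iv) follows from a binomial tail bound.

By Fubini's theorem, we can fix a second block that satisfies (iii) and for which the other events have probability tending to one over $\varepsilon$. By Lemma 2.2, the resulting pair lies in $\mathcal C_n(4,\kappa)$ for a constant $\kappa$.

The two blocks are orthogonal. The steps within each block therefore form a boosting run for that block alone, and the two prediction errors add.

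[Early Iterates] After multiplication by $\|f\|$, the first block follows (3.1) with $\xi(d)=\|f\|\langle\varepsilon,d\rangle$. By (i), Theorem 3.1 applies, and by its part (I) the omitted layers play no role before $t_K$. As long as the first block has taken at most $t_K$ steps, the error is at least

$$\frac{\rho^{\beta K}}{10\|f\|^2}\ge n^{-\beta/2}\ge n^{-\nu}$$

for large $n$.

[Late Iterates] By Theorem 3.1(II), the first block takes its $t_K$-th step at a moment when all correlations are at most $\Lambda_*$ in magnitude. Let $F$ denote the fitted vector of the second block. Let $k$ be the number of steps of that block when its correlations first all have magnitude at most $\Lambda_*$.

Suppose $k\le n^{0.9}$. Since $\|\varepsilon_W-F\|\le\|\varepsilon_W\|$, statements (ii) and (iii) give

$$\|F\|^2\le2\langle\varepsilon,F\rangle\le2\xi_1\sqrt{2k}\,\|F\|,$$

so $\|F\|^2\le8k\xi_1^2$. By (iv), however, $m_n$ columns have $|\langle F,X_j\rangle|\ge\Lambda_*$, so (iii) gives $2\|F\|^2\ge m_n\Lambda_*^2$. These bounds are incompatible for large $n$.

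Hence $k>n^{0.9}$, and the loss of the second block has fallen by at least $k\Lambda_*^2\ge n^{-0.1}$. The loss never increases. At all later times we therefore have

$$n^{-0.1}\le\|\varepsilon_W\|^2-\|\varepsilon_W-F\|^2\le2\|F\| .$$

The error is then at least $\|F\|^2\ge n^{-0.2}/4\ge n^{-\nu}$. $\square$

5.4. *Proof of Theorem 3.4.* We need a version of Proposition 1.1(I) that applies in the middle of a run. It is proved in Appendix A.

**Lemma 5.3.** Given $\delta_0\in(0,\alpha_*)$ and $J\ge2$, there is a constant $C$ such that the following holds for all large $Q$. Every run $v_0,\dots,v_M$ with $\operatorname{in}(v)\le1/Q$ and $\operatorname{mem}(v)\le JQ$ satisfies

$$\|v_M\|\le C(Q^2/M)^{\alpha_*}(Q^2M)^{\delta_0}\|v_0\| .$$

We work on the event $\max_j|\langle\varepsilon,X_j\rangle|\le2\sqrt{\kappa\log n/n}$, which has probability at least $1-2/n$. Let $r_t=X(\theta^*-\theta^{(t)})$, and let $\lambda_t$ be the length of step $t$.

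For $M\le T_n$, let $w_M$ be the projection of $\varepsilon$ onto the span of the true columns and the columns selected in the first $M$ steps. By (3.2),

$$\|w_M\|\le E:=2\kappa\sqrt{(T_n+s)\log n/n}=n^{-\nu_*/2+o(1)} .$$

The vectors $\tilde r_t=r_t+w_M$, $t\le M$, follow (1.2) exactly for these at most $M+s$ columns. Consequently,

$$(5.5)\qquad \|\tilde r_t\|\le\sqrt{\kappa(M+s)}\,\lambda_t,\qquad \|r_M\|\le\|r_t\|+2E .$$

[One Window] Fix an integer $k\ge20$. Let $\delta_0=k^{-2}$ and $L=\lfloor T_n^{1/k}\rfloor$, and consider $m\ge L$ with $M=Lm\le T_n$. We claim that

$$(5.6)\qquad \|\tilde r_M\|\le\varphi\|\tilde r_m\|+\sqrt L\,E,\qquad\text{where }\varphi=Cn^{2\delta_0}L^{-\alpha_*}.$$

Let $t$ be the first time in $[m,M/2]$ with $\lambda_t^2\le\|\tilde r_t\|^2/t$. Each step $u\in[m,t)$ multiplies the squared norm by at most $1-1/u$, so $\|\tilde r_t\|^2\le(m/t)\|\tilde r_m\|^2$. If there is no such $t$, the same argument gives $\|\tilde r_M\|^2\le(2/L)\|\tilde r_m\|^2$, and (5.6) holds. It also holds if $\tilde r_M=0$ or $\|\tilde r_t\|\le\sqrt L\,E$.

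Otherwise $\tilde r_t,\dots,\tilde r_M$ is a run with $\operatorname{in}\le t^{-1/2}$, and $\|r_t\|\le2\|\tilde r_t\|$. For $t\le u<M$ and large $n$, (3.2) and (5.5) give

$$|\langle\tilde r_t,\tilde r_u\rangle|\le\|\theta^*-\theta^{(t)}\|_1\lambda_u+E\|\tilde r_u\|\le\Big(2\sqrt{\kappa(t+s)}+\sqrt{\kappa(M+s)/L}\Big)\|\tilde r_t\|\lambda_u\le3\sqrt{2\kappa t}\,\|\tilde r_t\|\lambda_u .$$

Lemma 5.3 with $Q=\sqrt t$ and $J=3\sqrt{2\kappa}$ now yields

$$\|\tilde r_M\|\le Cn^{2\delta_0}(t/M)^{\alpha_*}(m/t)^{1/2}\|\tilde r_m\|\le\varphi\|\tilde r_m\|,$$

which proves (5.6).

[All Windows] Since $k\ge20$, we have $\varphi\le1$ for large $n$. Then (5.6) gives $\|r_{Lm}\|\le\varphi\|r_m\|+3\sqrt L\,E$. We apply this for $m=L,\dots,L^{k-1}$, and use (5.5) before time $L$ and after time $L^k$:

$$\|r_{T_n}\|\le\varphi^{k-1}(1+2E)+3k\sqrt L\,E .$$

Since $2\alpha_*(1-\nu_*)=\nu_*$, the right side is at most $n^{-\nu_*/2+3/k}$ for large $n$. Taking $k$ large completes the proof. $\square$

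## APPENDIX A: LEMMAS FOR THE CONSTRUCTION

**A.1. Three operations on runs.**

[Concatenation] Let $x=(x_0,\dots,x_T)$ be a run, and let $v$ be a finite or infinite run. Rescale and position $v$ so that $v_0=x_T$ and the two spans are otherwise orthogonal. With $e=x_T/\|x_T\|$, this means

$$(\mathrm A.1)\qquad \langle a,a'\rangle=\langle a,e\rangle\langle e,a'\rangle\qquad\text{for }a\in\operatorname{span}x,\ a'\in\operatorname{span}v .$$

By (A.1), an atom of $v$ has absolute correlation at most $\operatorname{in}(v)\|x_t\|$ with $x_t$. An atom of $x$ has absolute correlation at most $\operatorname{out}(x)|\langle e,v_t\rangle|$ with $v_t$. Hence $x$ followed by $v$ is a run provided that

$$(\mathrm A.2)\qquad \operatorname{wid}(x)\operatorname{in}(v)\le1\quad\text{and}\quad\operatorname{out}(x)\operatorname{mem}(v)\le1 .$$

Moreover, if $x_0\perp x_T$, then $x_0\perp v_t$ for all $t$.

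[Extension] For $q\in(0,1)$, $\vartheta=1-q^2$ and orthonormal $e_0,\dots,e_M$, define

$$v_t=\sum_{m=t}^{M-1}q\vartheta^{m/2}e_m+\vartheta^{M/2}e_M .$$

This *geometric run* consists of linearly independent vectors with $\langle v_m,v_t\rangle=\vartheta^{\max(m,t)}$. It has $\operatorname{in}=q$, $\operatorname{wid}=\operatorname{mem}=1/q$ and $\operatorname{out}=0$.

Suppose that $\operatorname{wid}(x)\le Q$ and $\operatorname{out}(x)\le1/Q$ with $Q\ge2$, and let $\delta\in(0,1)$. Append the geometric run with $q=1/Q$ and the least $M$ such that $\vartheta^{M/2}\le\delta$. By (A.1) and (A.2), the result is a run with

$$(\mathrm A.3)\qquad \operatorname{wid}\le Q,\qquad \operatorname{out}\le\delta/Q,\qquad \text{final norm at least }\delta\|x_T\|/2 .$$

[Removing Ties] Given a finite run $x$, let $x_t'=x_t\otimes v_t$, where $v$ is a geometric run of the same length. These vectors are linearly independent, and $\langle x_m',x_t'\rangle=\vartheta^{\max(m,t)}\langle x_m,x_t\rangle$. Thus $x'_{t+1}\perp x_t'-x'_{t+1}$, and the new step lengths satisfy

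$$\lambda_t'^2=\vartheta^t\big(\lambda_t^2+q^2\|x_{t+1}\|^2\big)=\vartheta^t\big(\vartheta\lambda_t^2+q^2\|x_t\|^2\big).$$

For steps $m<t$, we have $|\langle x_t',x_m'-x'_{m+1}\rangle|\le\vartheta^t\lambda_m\lambda_t<\lambda_m'\lambda_t'$. For $m>t$, the Cauchy–Schwarz inequality gives

$$|\langle x_t',x_m'-x'_{m+1}\rangle|\le\vartheta^m\big(\lambda_t\lambda_m+q^2\|x_t\|\|x_{m+1}\|\big)<\vartheta^{\frac{m+t}2}\big(\sqrt\vartheta\,\lambda_t\lambda_m+q^2\|x_t\|\|x_{m+1}\|\big)\le\lambda_t'\lambda_m' .$$

So $x'$ is a strict run. Its Gram matrix keeps the zero entries of the Gram matrix of $x$, and tends to that matrix as $q\to0$.

**A.2. Proof of Lemma 2.1.** Choose $\alpha'\in(\alpha_*,\alpha)$, and take the residuals given by Proposition 1.1(II) for $\alpha'$. Each lies in a finite multiple of $A_1$, so every step has positive length and the residuals form an infinite run. They do not decay geometrically, so some tail $v$ has $\operatorname{in}(v)\le1/2$. Since $v_0$ lies in a finite multiple of $A_1$, we also have $\operatorname{mem}(v)<\infty$.

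Next, consider in Euclidean space

$$x_0=(1,0,0),\qquad x_1=\tfrac14(1,1,\sqrt2),\qquad x_2=\tfrac14(0,1,0).$$

This is a run with $\lambda_0=\sqrt3/2$, $\lambda_1=\sqrt3/4$, $\langle x_0,d_1\rangle=1/\sqrt3$ and $x_0\perp x_2$. It has $\operatorname{wid}\le2$ and $\operatorname{out}\le1/2$. Extend it by (A.3) with $Q=2$ until $\operatorname{out}\le1/\operatorname{mem}(v)$, and then append $v$. This gives an infinite run with $x_0\perp x_t$ for $t\ge2$ and $\|x_t\|\ge ct^{-\alpha'}$.

Let $T_0$ be the first time with $\lambda_t\le2\|x_t\|/Q$. Every earlier step multiplies the squared norm by at most $1-4/Q^2$. Comparing with the polynomial lower bound shows that $T_0=O(Q^2\log Q)$. For large $Q$ we also have $T_0\ge3$.

The run $x_0,\dots,x_{T_0}$ has $\operatorname{wid}\le Q/2$ and $\operatorname{out}\le2/Q$. Apply (A.3) with $Q/2$ and $\delta/4$. The extended run has $\operatorname{wid}\le Q/2$ and $\operatorname{out}\le\delta/(2Q)$. Its final norm is at least $c'(Q^2\log Q)^{-\alpha'}$, which exceeds $2Q^{-2\alpha}$ for large $Q$. Removing ties with a small enough $q$ gives (a), (b) and (c). $\square$

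**A.3. Proof of Lemma 2.2.** Identify layer $i$ with $H\otimes\mathbb R^{N_i}$. Split $\mathbb R^{N_i}$ into the constant vectors and their orthogonal complement, and split the coefficients of each type of core atom in the same way.

On the complement, the core atoms act as orthogonal copies of $d_0,\dots,d_{T-1},-x_0,\sigma_i\omega$. This is a basis of $H$, with Riesz bounds that are uniform in $\sigma_i\in[1,2]$.

On the constant vectors, write $\hat v^i=\sqrt{N_i}\,\bar v^i$, which is an isometric copy of $v\in H$. The core atoms act as

$$\hat d_m^{\,i},\qquad \sqrt{N_i}\,u_i-\eta\hat x_0^i,\qquad (1-\tau)\sqrt{N_i}\,u_i .$$

Here $\sqrt{N_i}\,u_i=b\sqrt B\,\hat o^{\,i-1}$ for $i\ge1$. A $2\times2$ change of coordinates replaces the last two vectors by $\hat x_0^i$ and $\hat o^{\,i-1}$, with $u_0/\|u_0\|$ in place of $\hat o^{\,-1}$. This change and its inverse are bounded uniformly in $i$ and $\tau$.

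The result consists of $u_0/\|u_0\|$ and orthogonal copies of the basis $d_0,\dots,d_{T-1},x_0,o$ of $H$. This proves both statements about core atoms.

With the guards included, the map from coefficients to vectors is block triangular. The new diagonal block is given by the orthogonal vectors $e_g$. The off-diagonal block has squared norm at most $2S$, because the vectors $(1-\tau)u_i\pm\zeta\bar z^i$ have squared norm at most $1/N_i$ and are orthogonal for different $i$. Hence the map is bounded with a bounded inverse. $\square$

**A.4. Proof of Lemma 5.3.** Take a cell $x$ with exponent $\alpha_*+\delta_0$, the given $Q$, and $\delta=1/J$. By (A.2), $x$ followed by $v$ is a run. All of its vectors after the first two are orthogonal to $x_0$.

Add to its dictionary the two atoms $x_0/2\pm\sqrt3e'/2$, where $e'$ is a new orthogonal unit vector. By Lemma 2.1(a), their correlations never exceed the step length, so the run remains a realization of (1.2). Now $x_0/2\in A_1$, and Proposition 1.1(I) gives

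$$Q^{-2(\alpha_*+\delta_0)}\frac{\|v_M\|}{\|v_0\|}\le\|x_T\|\frac{\|v_M\|}{\|v_0\|}\le CM^{-\alpha_*+\delta_0}.\qquad\square$$

## APPENDIX B: LEMMAS FOR COMPUTATIONAL THEORY

**B.1. Proof of Lemma 5.1.** We first follow $r^{\rm id}$ through an epoch, which proves (I) and (III) by induction on $i$. Among the atoms covered by (III), those not listed below have zero ideal correlation. All bounds concern absolute values.

[Phase A] The copies of layer $i$ carry $\rho^ix_{m_k}$, and higher layers carry zero. So $L=\rho^i\max\{\lambda_{m_k}:m_k<T\}$. The width bound gives $\rho^i\max_k\|x_{m_k}\|\le QL$.

- In an unfinished copy, the atoms that are not due lose by a fixed multiple of $\rho^i$, since the cell is strict.
- In a finished copy, all correlations are at most $\rho^i\|x_T\|\delta/Q\le L/400$.
- The links, anchors and guards of layer $i+1$ have correlations at most $b\rho^i\max_k\|x_{m_k}\|\le L/2$.

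At the end of this phase, $\langle r^{\rm id},u_{i+1}\rangle=b\rho^i\|x_T\|=\rho^{i+1}/\eta$. The same value holds at the start of epoch $-1$, by the definition of $f$. For the remaining phases we measure in units of $\rho^{i+1}$.

[Phase B] The links of layer $i+1$ are orthonormal, so unselected links have correlation $1/\eta$ and selected links have correlation zero. Suppose a fraction $\phi$ has been selected. By (2.3),

$$\langle r^{\rm id},u_{i+1}\rangle=\frac{1-(1-\eta^2)\phi}{\eta}\in[\eta,1/\eta].$$

Anchors and guards of layer $i+1$ therefore have correlations at most $(1-\tau)/\eta$.

Copy $k$ of layer $i+1$ carries $\eta^{-1}(I_k-(1-\eta)\phi)x_0$, where $I_k\in\{0,1\}$ indicates whether its link has been selected. Its cell atoms have correlations at most $0.87/\eta$. At the end of the phase, every copy of layer $i+1$ carries $x_0$, and $\langle r^{\rm id},u_{i+1}\rangle=\eta$.

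Throughout Phases B, C and D, each copy of layer $i$ carries $(\eta b)^{-1}(x_T/\|x_T\|-\mu o)$ for some $\mu\in[0,1/2]$. Its cell atoms have correlations at most $\operatorname{out}(x)/(\eta b)\le0.11$.

[Phases C and D] In Phase C, the copies of layer $i+1$ are at positions 0 or 1, and $L=\lambda_0\ge0.86$. In Phase D, they are at positions 1 or 2, and $L=\lambda_1\ge0.43$. The cell atoms of this layer that are not due lose by a fixed margin, by strictness and because $\lambda_0>\lambda_1>\lambda_2$.

Let $y_k=\langle x_0,x_{m_k}\rangle$, with average $\bar y$. The $k$-th link of layer $i+1$ has correlation

$$\eta-y_k+(1-\eta)\bar y=\eta(1-\bar y)+(\bar y-y_k).$$

This is at most $0.81$ in Phase C and at most $0.30$ in Phase D. Anchors and guards of layer $i+1$ have correlations at most $\eta+\zeta\le0.1$. Links, anchors and guards of layer $i+2$ have correlations at most $L/2$, as in Phase A. This proves (I) and (III).

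[Perturbation] Let $A_j=\eta\langle r^{\rm due},u_j\rangle$, evaluated just before the first link of layer $j$ is selected. Thus $A_0=1$.

By (5.1), the coefficients of the due link steps of layer $j$ are within $\bar\xi$ of $A_j/\eta$. After these steps, each copy of layer $j$ is within $2\bar\xi$ of $A_jx_0$. A due cell step applies an orthogonal projection that maps $x_m$ to $x_{m+1}$, and adds an error of norm at most $\bar\xi$. So until the next links are selected, a copy at position $m$ is within $(T+2)\bar\xi$ of $A_jx_m$.

It follows that $|A_{j+1}-\rho A_j|\le(T+2)\bar\xi$. Since $\rho\le1/2$, we obtain $|A_j-\rho^j|\le2(T+2)\bar\xi$ for all $j$. Every due coefficient is therefore within $C\bar\xi$ of its ideal value.

The link steps of layer $j$ contribute at most twice their largest coefficient error to any copy of layer $j$. They contribute at most $\sqrt2bB$ times that error to any copy of layer $j-1$. This proves (II). $\square$

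**B.2. Proof of Lemma 5.2.** Call a time before $t_i$ a *record* if its level is smaller than all earlier levels. Time 0 is a record. A record in epoch $j$ has level $\Lambda\le\rho^j$. For $j\ge0$ this follows from the level at time $t_j-1$, and for $j=-1$ from $\Lambda\le1/\eta+1\le1/\rho$.

[Core Energy] Let $P$ be the orthogonal projection onto the closed span of the core atoms. In epoch $j$, only atoms of layers up to $j+1$ have been used, and only guards of layers up to $j$. By Lemma 2.2, $Pr$ lies in the span of the core atoms of layers $0,\dots,j+1$.

There are at most $CN_{j+1}$ of these atoms, and each has absolute correlation at most $\Lambda+\bar\xi$ with $Pr$. Their lower Riesz bound and (2.1) give, at each record,

$$(\mathrm B.1)\qquad \|Pr\|^2\le CN_{j+1}\Lambda^2=4CB\,(\Lambda/\rho^j)^{2-\beta}\Lambda^\beta\le C_0\Lambda^\beta .$$

[Guard Coordinates] Let $p_g=\langle r,e_g\rangle$. For any layer $j$, the average of the anchors is $(1-\tau)u_j$. Hence $(1-\tau)|\langle r,u_j\rangle|\le\Lambda+\bar\xi$.

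The average of the links is $u_j-\eta\bar x_0^j$, and $\bar o^{\,j}=u_{j+1}/b$. Expanding $z$ in the basis $d_0,\dots,d_{T-1},x_0,o$ thus gives $|\langle r,\bar z^j\rangle|\le C\Lambda$. Since $\bar\xi\le\Lambda/200$, for small $\zeta$ we obtain

$$(\mathrm B.2)\qquad |p_g|\le2(\Lambda+\bar\xi)+C\zeta\Lambda\le2.02\Lambda\qquad\text{for every guard }g .$$

[Potential] At a record with level $\Lambda$, define

$$\Psi=\|r\|^2+0.95\sum_g\chi_\Lambda(p_g),\qquad \chi_\Lambda(p)=2\Lambda|p|-p^2 .$$

The sum has finitely many nonzero terms. By (B.2), $\chi_\Lambda(p_g)\ge-0.01p_g^2$, and so $\Psi\ge0.99\|r\|^2$. Moreover, $\|r\|^2\le\|Pr\|^2+\frac43\sum_gp_g^2$. Together with (B.1) and (B.2), this gives

$$(\mathrm B.3)\qquad \Psi\le C_0\Lambda^\beta+2.7\,\Lambda\sum_g|p_g| .$$

Consider consecutive records with levels $\Lambda>\Lambda'$, and mark quantities at the later record with a prime. On $[-2.02\Lambda,2.02\Lambda]$, the range of $\chi_\Lambda$ has length $1.02^2\Lambda^2$. The coordinate $p_g$ changes only when $g$ is selected. By (5.2), each step between the two records lowers $\|r\|^2$ by at least $0.99\Lambda^2$, which exceeds $0.95\cdot1.02^2\Lambda^2$. Therefore

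$$\|r'\|^2+0.95\sum_g\chi_\Lambda(p'_g)\le\Psi .$$

Write $\Lambda=(1+q)\Lambda'$. Replacing $\chi_\Lambda$ by $\chi_{\Lambda'}$ and using (B.3), we get

$$\Psi'\le\Psi-1.9\,q\Lambda'\sum_g|p_g'|\le\Psi-\tfrac23q\big(\Psi'-C_0\Lambda'^\beta\big).$$

Suppose that $\Psi\le10C_0\Lambda^\beta$. Since $\beta<3/5$, we have $(1+q)^\beta\le1+3q/5$, and hence

$$\big(1+\tfrac23q\big)\Psi'\le C_0\Lambda'^\beta\big(10+6q+\tfrac23q\big)=10C_0\Lambda'^\beta\big(1+\tfrac23q\big).$$

At time 0 all $p_g$ vanish, so $\Psi\le C_0\Lambda^\beta$. By induction, $\Psi\le10C_0\Lambda^\beta$ at every record.

The last record before $t_i$ has level at most $\rho^i$. Since the residual norm does not increase, (2.1) gives

$$\|r_{t_i}\|^2\le11C_0\rho^{\beta i}\le3C_0N_i\rho^{2i}.\qquad\square$$
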